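\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbD}{\mathbb D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Optimal Learning of Green's Functions\\ from Sources in an Arbitrarily Small Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that once the singular part of an elliptic Green's function is known, the whole function can be learned at the optimal rate from $N$ random sources confined to an arbitrarily small ball. Suppose first that the domain is unknown and of class $C^s$, with $s>2$ not an integer, and that each response is recorded at one point, with Gaussian noise of level $\eta$. Then the minimax error for the solution operator on $L^\infty$ is of exact order $\min\{N^{1/(d-1)},\log(N/\eta)\}^{-s}$. Without noise, no $N$ continuous scalar measurements of any kind give a better order. For analytic domains the convergence is exponential. Suppose next that whole responses are recorded on a known $C^{1,1}$ domain, with Lipschitz coefficients. Then an explicit rank-$N$ correction of the singular part is as accurate in operator norm, up to a constant, as the best one, and it converges exponentially outside a boundary layer of width $N^{-1/(d-1)}$. For the Laplacian on simply connected planar Lipschitz domains, this correction keeps the smooth-domain rate if and only if the Riemann map from the disk has bounded derivative. We find its exact rate on every polygon.
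\end{abstract}

\section{Introduction}
\label{SEC:Intro}

Consider, on a bounded domain $\Omega\subset\bbR^d$ ($d\ge2$), the Dirichlet problem
\begin{equation}\label{EQ:PDE}
\cL u:=-\nabla\cdot(\gamma\nabla u)+\sigma u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
Let $T$ be its solution operator and $G$ its Green's function. We can write $G=\Phi-H$, where $\Phi$ is a fundamental solution independent of $\Omega$, and the corrector $H$ is $\cL$-harmonic in each variable. Chen, Du, Ren and Zhou~\cite{CDRZ} analyze the strategy of taking $\Phi$ as known and learning only $H$ from pairs $(f_\ell,u_\ell=Tf_\ell)$, $1\le\ell\le N$. They prove improved approximation rates for an ideal surrogate, and an exponential output rate under an assumed bound on a power function. They leave open the dependence on the sample size and on noise, and the effect of corners.

Their experiments suggest more than their theory gives. The training sources are bumps of one fixed width, centered well inside the unit disk. Yet the learned operator is accurate on a source that oscillates throughout the disk, where direct learning fails. This raises the question that we answer here: \emph{how well can the Green's function be learned on all of $\Omega\times\Omega$ if every training source lies in one small ball $\omega$?}

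The existing guarantees for learning Green's functions do not apply. Sch\"afer and Owhadi~\cite{ScOw} and Boull\'e, Halikias and Townsend~\cite{BHT} need only polylogarithmically many pairs and no knowledge of the coefficients, but they place sources throughout $\Omega$ and record whole solutions. The statistical rates of Chen and Sanz-Alonso~\cite{ChSa} also concern global inputs.

Local data are classical in inverse problems. Unique continuation shows that they determine the corrector, and quantitative forms of this are in~\cite{ARRV,RuSa}. Up to the boundary, Bourgeois~\cite{Bo} proved logarithmic estimates on $C^{1,1}$ domains with every exponent below the critical one; see~\cite{BoDa} for Lipschitz domains. For an unknown boundary, Alessandrini, Beretta, Rosset and Vessella~\cite{ABRV} proved a logarithmic modulus of continuity with an unspecified exponent. Isakov~\cite{Is} obtained better moduli for very regular obstacles, and the examples of~\cite{DiRo,KRS} show that logarithmic moduli are unavoidable in such problems. To our knowledge, neither the exact exponent nor the number of local measurements needed was known.

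The main contribution of this work is an exact answer in two observation models. In the first, $\Omega$ is unknown, and each experiment returns the single number $u_\ell(0)$, where $0$ is the center of $\omega$, with Gaussian noise of level $\eta\in[0,1]$. Over domains of class $C^s$, Theorem~\ref{THM:Minimax} gives the minimax rate
\begin{equation}\label{EQ:Main}
\inf_{\text{sources in }\omega}\ \inf_{\wh T}\ \sup_{\Omega}\ \bbE\|\wh T-T\|_{L^\infty\to L^\infty}\ \asymp\ N^{-\frac{s}{d-1}}+\Bigl(\log\frac N\eta\Bigr)^{-s},
\end{equation}
and random sources attain it. The first term is also a lower bound for any $N$ continuous nonadaptive scalar measurements, wherever the sources and sensors are placed. Thus, for exact data, confining the experiment to $\omega$ costs only a constant factor. The proof also gives the exact exponent in the logarithmic stability of an unknown boundary (Theorem~\ref{THM:Stability}).

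The second model is that of~\cite{CDRZ}: the domain is known and whole responses are recorded. Here one $N\times N$ linear system gives an approximation with error $O(N^{-2/(d-1)})$ on all of $L^2(\Omega)$, and with pointwise error $O(e^{-cN^{1/(d-1)}})$ on compact subsets (Theorem~\ref{THM:Linear}). No correction of rank $N$ has a better order. Convex corners destroy this optimality: on a polygon with smallest angle $\alpha\pi$ the error is of exact order $N^{-2\alpha}$ (Theorem~\ref{THM:Corners}).

The proofs rest on two facts. First, an $\cL$-harmonic function annihilated by $N$ random sources in $\omega$ has size $e^{-cN^{1/(d-1)}}$ there. To show this we combine the frequency function of Almgren and Garofalo--Lin~\cite{GaLi}, a theorem of Logunov and Malinnikova~\cite{LoMa}, and a small-ball argument in the manner of Mendelson~\cite{Me}. Second, smallness of order $e^{-k}$ propagates to within distance $1/k$ of the boundary, with no logarithmic loss.

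Section~\ref{SEC:Prelim} fixes the setting and states the results we quote. Sections~\ref{SEC:Prop} and~\ref{SEC:Sampling} establish the two facts above. Section~\ref{SEC:Known} treats known domains and Section~\ref{SEC:Unknown} proves~\eqref{EQ:Main}. Section~\ref{SEC:Concl} discusses what remains open.

\section{Preliminaries on $\cL$-harmonic functions}
\label{SEC:Prelim}

Write $B_r=B(0,r)$. Fix $R>0$ and $0<r_0\le R/10$, and put $\omega=B_{r_0}$. The coefficients are given on $\overline{B}_{2R}$. The matrix $\gamma$ is symmetric, uniformly elliptic and Lipschitz, and $\sigma\ge0$ is bounded. Every domain $\Omega$ is open and connected, with $B_{5r_0}\subset\Omega\subset B_R$. We take for $\Phi$ the Dirichlet Green's function of $B_{2R}$; another known fundamental solution would differ from it by a known kernel. Solutions of~\eqref{EQ:PDE} are extended by zero outside $\Omega$, and $T_K$ is the integral operator with kernel $K$.

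For a domain $U$, let $r_U(x)=\operatorname{dist}(x,U^c)$ and $U_t=\{r_U>t\}$. We call $U$ \emph{$\rho$-regular} if every boundary point is touched by an interior and an exterior ball of radius $\rho$. Every bounded $C^{1,1}$ domain is $\rho$-regular for some $\rho$. In that case $r_U$ is $C^{1,1}$ on $\{0<r_U<3\rho/4\}$, with $|\nabla^2r_U|\le C/\rho$. Moving along normals retracts $U$ onto $\{r_U\ge\rho/2\}$, so this set is path connected.

The letters $c,C,\theta$ denote positive constants that may change from line to line. They may depend on $d$, $\cL$, $R$, $r_0$, the regularity parameters of the domains and the law of the sources. They never depend on $N$, the noise level or the regularization parameter. We use standard elliptic estimates~\cite{GiTr} freely, together with the following three results.

\begin{theorem}[Interior propagation of smallness~{\cite[Section 5]{ARRV}}]\label{THM:Chain}
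Let $U\subset B_{2R}$ be the $\rho$-neighborhood of a connected set $\cC$, let $B\subset U$ be a ball centered in $\cC$, and let $0<\tau<1$. If $\cL v=0$ in $U$, $\|v\|_{L^2(U)}\le1$ and $\|v\|_{L^2(B)}\le\varepsilon$, then $|v|\le C\varepsilon^\theta$ on the $\tau\rho$-neighborhood of $\cC$. The constants depend on $\tau$ and on lower bounds for $\rho$ and the radius of $B$, but not on $\cC$.
\end{theorem}

This is the three-ball inequality iterated along a chain, whose length is bounded by a packing number of $B_{2R}$.

\begin{theorem}[Logunov--Malinnikova~\cite{LoMa}]\label{THM:LM}
Let $\cL v=0$ and $|v|\le1$ in $B_{2r_0}$. If $|v|\le\varepsilon$ on a subset of $\omega$ of measure at least $m_0>0$, then $|v|\le C\varepsilon^\theta$ on $\omega$, with constants depending on $m_0$.
\end{theorem}

The result is stated in~\cite{LoMa} for $\sigma=0$. In general, let $v_0$ be a positive $\cL$-harmonic function on $B_{2R}$. It is locally $C^1$, and $v/v_0$ solves $\nabla\cdot(v_0^2\gamma\nabla(v/v_0))=0$.

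\begin{theorem}[Vapnik--Chervonenkis~{\cite[Chapters 12 and 13]{DGL}}]\label{THM:VC}
Let $P_N$ be the empirical measure of $N\ge m+1$ independent samples from a probability measure $P$ on $\bbR^m$. With probability at least $1-8(eN/(m+1))^{2(m+1)}e^{-N\varepsilon^2/32}$, every union $Q$ of two open half-spaces satisfies $|P_N(Q)-P(Q)|\le\varepsilon$.
\end{theorem}

\section{Propagation of smallness up to the boundary}
\label{SEC:Prop}

\subsection{The frequency function}

Let $U\subset B_R$ be $\rho$-regular, and let $v\not\equiv0$ be $\cL$-harmonic in $U$. Put $\nu=-\nabla r_U$ and $\mu=\gamma\nu\cdot\nu$. For $0<t\le\rho/2$ define
\[
I(t)=\int_{\partial U_t}\mu v^2,\qquad
E(t)=\int_{U_t}\bigl(\gamma\nabla v\cdot\nabla v+\sigma v^2\bigr)=\int_{\partial U_t}v\,\gamma\nu\cdot\nabla v,\qquad F=\frac EI .
\]
We have $I(t)>0$. Otherwise $v$ would vanish in $U_t$, and hence in $U$ by unique continuation. The next lemma is the computation of~\cite{GaLi}, carried out on the level sets of $r_U$.

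\begin{lemma}\label{LEM:Frequency}
For $0<t\le t'\le\rho/2$ we have $F(t')\le CF(t)$. Moreover, $|(\log I)'+2F|\le C$ almost everywhere.
\end{lemma}
\begin{proof}
Since $v\in W^{2,p}_{\rm loc}$ for all $p<\infty$, the following integrations by parts are valid. Let $\chi$ be a Lipschitz cutoff equal to $1$ where $r_U\le\rho/2$ and to $0$ where $r_U\ge3\rho/4$. From $I(t)=\int_{U_t}\nabla\cdot(\chi v^2\gamma\nu)$ and the coarea formula we get $-I'=2E+O(I)$. This is the second claim.

The field $Z=\chi\gamma\nu/\mu$ is Lipschitz, and $Z\cdot\nu=1$ on $\partial U_t$. In the expression
\[
\nabla\cdot\bigl((\gamma\nabla v\cdot\nabla v)Z-2(Z\cdot\nabla v)\gamma\nabla v\bigr)
\]
the second derivatives of $v$ cancel once we use the equation. What remains is $O(|\nabla v|^2+\sigma v^2)$. Integrating over $U_t$ and applying the Cauchy--Schwarz inequality gives
\[
-E'\ \ge\int_{\partial U_t}\gamma\nabla v\cdot\nabla v\ \ge\ 2\int_{\partial U_t}\frac{(\gamma\nu\cdot\nabla v)^2}{\mu}-CE\ \ge\ \frac{2E^2}{I}-CE .
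\]
Hence $F'=E'/I-FI'/I\le CF$, which gives the first claim.
\end{proof}

The first consequence is that $\cL$-harmonic functions near $\omega$ have only $O(n^{d-1})$ degrees of freedom at accuracy $e^{-n}$. No analyticity is needed. Let $\mathcal A$ be the closed subspace of $\cL$-harmonic functions in $L^2(B_{4r_0})$.

\begin{lemma}\label{LEM:Width}
For every $n\ge1$ there is a subspace $V_n\subset\mathcal A$ with $\dim V_n\le Cn^{d-1}$ whose orthogonal projection $\Pi_n$ satisfies
\[
\sup_{\overline\omega}|v-\Pi_nv|\le Ce^{-cn}\|v\|_{\mathcal A},\qquad v\in\mathcal A .
\]
\end{lemma}
\begin{proof}
Let $V_n^\perp$ consist of those $v\in\mathcal A$ whose trace on $\partial B_{2r_0}$ is orthogonal to all spherical harmonics of degree less than $n$. It is closed and has codimension at most $Cn^{d-1}$. For such $v$, the Dirichlet principle gives
\[
\int_{B_{2r_0}}|\nabla v|^2\ge\frac n{2r_0}\int_{\partial B_{2r_0}}v^2 .
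\]
Apply Lemma~\ref{LEM:Frequency} with $U=B_{4r_0}$ and $\rho=4r_0$. We have $F(2r_0)\ge cn$, so $F\ge cn$ on $(0,2r_0]$. Thus $I(t')\le Ce^{-cn}I(t)$ whenever $t\le r_0$ and $3r_0/2\le t'\le2r_0$. The $L^2$ norm of $v$ on $B_{5r_0/2}\setminus B_{2r_0}$ is therefore at most $Ce^{-cn}\|v\|_{\mathcal A}$. Interior estimates give the same bound for $|v|$ on $\partial B_{9r_0/4}$, and the maximum principle gives it on $\overline\omega$.
\end{proof}

\subsection{The boundary layer estimates}

In the next two propositions, the hypothesis $e^{-k}$ may be replaced by $Ce^{-ck}$, and the bound $1$ by $C$. This only rescales $v$ and $k$.

\begin{proposition}\label{PROP:Layer}
Let $U\subset B_R$ be $\rho$-regular and $k\ge1$. Suppose that $\cL v=0$ in $U$, $\|v\|_{H^1(U)}\le1$, and $|v|\le e^{-k}$ on $\{r_U\ge\rho/2\}$. Then, for $t\ge0$ and $x\in U$,
\begin{equation}\label{EQ:Layer}
\|v\|_{L^2(U_t)}\le Ck^{-1}e^{-ckt},\qquad |v(x)|\le Ck^{-1}r_U(x)^{-d/2}e^{-ck\,r_U(x)} .
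\end{equation}
\end{proposition}
\begin{proof}
We may assume that $k$ is large and $v\not\equiv0$. Then $I(\rho/2)\le Ce^{-2k}<e^{-k}$. Let $t_*=\inf\{t>0:I(t)\le e^{-k}\}$. Since $(\log I)'\le C$, we have $I\le Ce^{-k}$ on $(t_*,\rho/2]$.

If $t_*>0$, then $\log I$ drops by at least $k-C$ between $t_*$ and $\rho/2$. By Lemma~\ref{LEM:Frequency}, $F\ge ck$ at some point of that interval, and hence $F\ge ck$ on all of $(0,t_*]$. On $(0,t_*]$ this gives both $I=E/F\le C/k$ and $(\log I)'\le-ck$.

In every case, $I(t)\le Ck^{-1}e^{-ckt}$ on $(0,\rho/2]$. Integrating in $t$, and using the hypothesis on $U_{\rho/2}$, proves the first bound. The second follows from the interior estimate on $B(x,r_U(x)/2)$.
\end{proof}

For a function in $C^s$, combining~\eqref{EQ:Layer} with Taylor's formula gives the uniform bound $(k^{-1}\log k)^s$. We remove the logarithm by a duality argument.

\begin{proposition}\label{PROP:Sup}
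Let $\gamma$ and $\sigma$ be smooth, let $s>2$ be a noninteger, and let $k\ge1$. Let $B\subset B_R$ be a ball with radius bounded below. If $\cL v=0$ in $B$, $\|v\|_{C^s(\overline B)}\le1$, and $|v|\le e^{-k}$ on the concentric ball $\frac12B$, then $\sup_B|v|\le Ck^{-s}$.
\end{proposition}
\begin{proof}
We may assume that $k$ is large. By the maximum principle, $M:=\sup_B|v|$ is attained at some $p\in\partial B$. Make an affine change of variables and then flatten the boundary. This gives coordinates $y=(y',y_d)$ near $p=0$ in which $B$ is $\{y_d>0\}$, $y_d\asymp r_B$, and the equation is
\[
\wt\cL v:=-\nabla\cdot(\wt\gamma\nabla v)+\wt\sigma v=0,\qquad\wt\gamma(0)=\mathrm{Id} .
\]
Put $t_0=Kk^{-1}\log k$. By~\eqref{EQ:Layer}, we can fix the constant $K$ so large that $|v|\le Ck^{-s-1}$ where $t_0\le y_d\le2t_0$. Put $\kappa=k/(8K)$, so that $e^{\kappa t_0}=k^{1/8}$.

Let $\psi$ be a real Schwartz function on $\bbR^{d-1}$ whose Fourier transform is supported in the unit ball and equals $1$ near $0$. Define
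\[
W(y)=(2\pi)^{1-d}\int e^{i\xi\cdot y'}\,\wh\psi(\xi)\,\frac{\sinh(|\xi|y_d)}{|\xi|}\,d\xi,\qquad w(y)=\kappa^{d-2}W(\kappa y).
\]
Then $\Delta w=0$. On $y_d=0$ we have $w=0$ and $\partial_dw=\kappa^{d-1}\psi(\kappa y')$. The multiplier $\sinh(|\xi|y_d)/|\xi|$ is entire in $\xi$, so integration by parts gives
\[
|\partial^\beta W(y)|\le C_{\beta,q}\,e^{2y_d}(1+|y'|)^{-q},\qquad y_d\ge0,
\]
for all $\beta$ and $q$. Let $\phi=\chi_1(y')\chi_2(y_d/t_0)\,w$. Here $\chi_1$ is a fixed cutoff within the chart, equal to $1$ near $0$, and $\chi_2$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Green's identity gives
\begin{equation}\label{EQ:Green}
\int_{y_d=0}\chi_1\wt\gamma_{dd}\,v\;\kappa^{d-1}\psi(\kappa y')\,dy'=\int_{y_d>0}v\,\wt\cL\phi\,dy .
\end{equation}
The function $\psi$ has integral $1$ and all its higher moments vanish. By Taylor's formula, the left side of~\eqref{EQ:Green} is $v(p)+O(\kappa^{-s})$. On the right side, $\Delta w=0$ and $\wt\gamma-\mathrm{Id}=O(|y|)$ give
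\[
\int_{0<y_d<t_0}|\wt\cL\phi|\le C\int_{0<y_d<t_0}\bigl(|y||\nabla^2w|+|\nabla w|+|w|\bigr)\le C\kappa^{-1}e^{3\kappa t_0}\le Ck^{-1/2}.
\]
Since $\kappa t_0\ge1$, we also have $\int_{t_0<y_d<2t_0}|\wt\cL\phi|\le Ce^{4\kappa t_0}=Ck^{1/2}$. Altogether,
\[
M\le Ck^{-s}+CMk^{-1/2}+Ck^{-s-1/2}.
\]
For large $k$ the middle term is absorbed on the left.
\end{proof}

\section{Sampling with random local sources}
\label{SEC:Sampling}

\subsection{The setup}

The training sources $f_1,\dots,f_N$ are independent copies of a random signed measure $f$. We write $\langle f,v\rangle=\int v\,df$ and
\[
Sv=\bigl(\langle f_\ell,v\rangle\bigr)_{\ell=1}^N\in\bbR^N .
\]
We make two assumptions.
\begin{itemize}
\item[\textbf{(A-i)}] $f$ is supported in $\overline\omega$ and has total variation at most $1$.
\item[\textbf{(A-ii)}] There is $p_0>0$ such that, for all $\varepsilon>0$ and all $v\in\mathcal A$ with $\|v\|_{\mathcal A}\le1$,
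\[
\bbP\bigl(|\langle f,v\rangle|>\varepsilon\bigr)<p_0\quad\Longrightarrow\quad\|v\|_{L^2(\omega)}\le C\varepsilon^\theta .
\]
\end{itemize}

\begin{lemma}\label{LEM:Examples}
The assumptions hold for the following sources.
\begin{enumerate}
\item[(i)] Point sources $\delta_y$, where $y$ has any absolutely continuous law on $\omega$.
\item[(ii)] When $\cL=-\Delta$, radial probability densities supported in $\omega$ whose center has an absolutely continuous law.
\item[(iii)] Normalized Gaussian fields $g/\|g\|_{L^1}$, where $g$ is a Mat\'ern field multiplied by a nonzero $\chi\in C_c^\infty(\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $p_0=1/2$. The set $\{|v|\le\varepsilon\}$ has probability more than $1/2$, so its Lebesgue measure is bounded below, and Theorem~\ref{THM:LM} applies. The mean value property reduces (ii) to (i).

In (iii), $\langle g,v\rangle$ is a centered Gaussian with variance comparable to $\|\chi v\|_{H^{-q}}^2$ for some $q>0$. With probability at least $p_0=1/4$ we have both $|\langle g,v\rangle|\ge c\|\chi v\|_{H^{-q}}$ and $\|g\|_{L^1}\le C$. The premise of (A-ii) therefore gives $\|\chi v\|_{H^{-q}}\le C\varepsilon$. Interpolate with $\|\chi v\|_{H^1}\le C$ and apply Theorem~\ref{THM:Chain}.
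\end{proof}

The Gaussian bumps used in~\cite{CDRZ} are not compactly supported. Case (ii) is their compactly supported analogue.

\subsection{The sampling inequality}

\begin{theorem}\label{THM:Sampling}
Assume {\rm(A-i)} and {\rm(A-ii)}. With probability at least $1-Ce^{-cN}$, every $v\in\mathcal A$ with $\|v\|_{\mathcal A}\le1$ satisfies
\begin{equation}\label{EQ:Sampling}
\|v\|_{L^2(\omega)}\le C\Bigl(N^{-1/2}|Sv|+e^{-cN^{1/(d-1)}}\Bigr)^\theta .
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $N$ is large. Let $n=\lfloor c_1N^{1/(d-1)}\rfloor$ and $m=\dim V_n$, so that $m\le Cc_1^{d-1}N$. Map $f$ to the vector in $\bbR^m$ of its pairings with a basis of $V_n$. Each event $\{|\langle f,g\rangle|>\tau\}$, with $g\in V_n$ and $\tau>0$, is then empty or corresponds to a union of two open half-spaces. Apply Theorem~\ref{THM:VC} with $\varepsilon=p_0/2$, and take $c_1$ small. With probability at least $1-Ce^{-cN}$, every such event of probability at least $p_0$ contains at least $p_0N/2$ of the samples. Assume that this holds.

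Given $v$, put $g=\Pi_nv$ and $\tau_1=2(p_0N)^{-1/2}|Sv|$. By Lemma~\ref{LEM:Width} and (A-i), $|\langle f,v-g\rangle|\le\tau_2:=Ce^{-cn}$ for every realization of $f$. At most $p_0N/4$ samples have $|\langle f_\ell,v\rangle|>\tau_1$, so at most $p_0N/4$ have $|\langle f_\ell,g\rangle|>\tau_1+\tau_2$. Therefore
\[
\bbP\bigl(|\langle f,v\rangle|>\tau_1+2\tau_2\bigr)\le\bbP\bigl(|\langle f,g\rangle|>\tau_1+\tau_2\bigr)<p_0 .
\]
Assumption (A-ii) now gives~\eqref{EQ:Sampling}.
\end{proof}

We call $(f_1,\dots,f_N)$ a \emph{good design} if~\eqref{EQ:Sampling} holds for all such $v$. This property does not involve $\Omega$, so one design serves all domains.

\section{Kernel decomposition on a known domain}
\label{SEC:Known}

\subsection{The estimator}

Equip $H_0^1(B_{2R})$ with the inner product $a(u,v)=\int(\gamma\nabla u\cdot\nabla v+\sigma uv)$. Let
\[
\cH=\{v\in H_0^1(B_{2R}):\cL v=0\text{ in }\Omega\},
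\]
the orthogonal complement of $H_0^1(\Omega)$. Let $J:\cH\to L^2(\Omega)$ be the restriction. For $f\in L^2(\Omega)$, the functional $\langle f,\cdot\rangle$ is represented by $T_\Phi f$ on $H_0^1(B_{2R})$ and by $Tf$ on $H_0^1(\Omega)$. It is thus represented on $\cH$ by $T_Hf=T_\Phi f-Tf$. So $T_H=JJ^*$ on $L^2(\Omega)$. Evaluation at $x\in\Omega$ is bounded on $\cH$, and its representer is $H_x=H(x,\cdot)$. This is a variant of the classical kernel construction~\cite{BeSc} used in~\cite{CDRZ}. Including the energy outside $\Omega$ makes $H$ itself the reproducing kernel.

The data give the correctors $w_\ell=T_\Phi f_\ell-u_\ell$. Put $\mathbf w=(w_1,\dots,w_N)^\top$ and $\mathbf K_{\ell j}=\langle f_\ell,w_j\rangle$. For a Tikhonov parameter $\lambda\ge0$, define the Nystr\"om approximation~\cite{WiSe} of the corrector by
\begin{equation}\label{EQ:Estimator}
\wh H(x,y)=\mathbf w(x)^\top(\mathbf K+N\lambda)^{-1}\mathbf w(y),\qquad\wh G=\Phi-\wh H,\qquad\wh T=T_{\wh G}.
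\end{equation}
When $\lambda=0$ the inverse is the pseudoinverse. Let
\[
\cE_\lambda=\bigl\{v\in\cH:\|v\|_a^2+(N\lambda)^{-1}|Sv|^2\le1\bigr\},
\]
with $\cE_0$ the unit ball of $\ker S$.

\begin{lemma}\label{LEM:Power}
We have $\|\wh T-T\|_{L^2\to L^2}=\sup_{v\in\cE_\lambda}\|v\|_{L^2(\Omega)}^2$. Moreover, $|(\wh G-G)(x,y)|\le P(x)P(y)$, where $P(x)=\sup_{v\in\cE_\lambda}|v(x)|$ is the power function.
\end{lemma}
\begin{proof}
Regard $S$ as a map on $\cH$. Then $\mathbf K=SS^*$ and $\mathbf w(x)=SH_x$. Put $Q=\mathrm{Id}-S^*(SS^*+N\lambda)^{-1}S$. We obtain $\wh G-G=a(QH_x,H_y)$ and $\wh T-T=JQJ^*$. For $\lambda>0$, $Q$ equals $(\mathrm{Id}+S^*S/(N\lambda))^{-1}$. For $\lambda=0$, it is the projection onto $\ker S$. In both cases $Q^{1/2}$ maps the unit ball onto $\cE_\lambda$, and the two claims follow.
\end{proof}

\subsection{Optimal rates on smooth domains}

\begin{theorem}\label{THM:Linear}
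Let $\Omega$ be $\rho$-regular.
\begin{enumerate}
\item[(i)] Let $0\le\lambda\le1/e$ and $k=\min\{N^{1/(d-1)},\log(1/\lambda)\}$. For every good design,
\[
\|\wh T-T\|_{L^2(\Omega)\to L^2(\Omega)}\le Ck^{-2}.
\]
For all $x,y\in\Omega_{1/k}$,
\[
|(\wh G-G)(x,y)|\le Ck^{d-2}e^{-ck(r_\Omega(x)+r_\Omega(y))} .
\]
\item[(ii)] Every kernel $K$ of rank at most $N$ satisfies
\[
\|T_H-T_K\|_{L^2(\Omega)\to L^2(\Omega)}\ge cN^{-2/(d-1)},\qquad\sup_{\omega\times\omega}|H-K|\ge ce^{-CN^{1/(d-1)}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\rho\le r_0$. For (i), let $v\in\cE_\lambda$. Then $\|v\|_{H^1}\le C$ and $N^{-1/2}|Sv|\le\sqrt\lambda$, so~\eqref{EQ:Sampling} gives $\|v\|_{L^2(\omega)}\le Ce^{-ck}$. Theorem~\ref{THM:Chain}, applied to the $\rho/2$-neighborhood of $\cC=\{r_\Omega\ge\rho/2\}$, gives $|v|\le Ce^{-ck}$ on $\cC$. Now apply Proposition~\ref{PROP:Layer} and Lemma~\ref{LEM:Power}.

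For (ii), take $t=cN^{-1/(d-1)}$ with $c$ small. There are $N+1$ disjoint balls of radius $2t$ centered on $\partial\Omega$. Let $\chi_i$ be rescaled copies of one smooth bump, supported in these balls and equal to $1$ on the concentric balls of radius $t$. For $b\in\bbR^{N+1}$ put $\chi=\sum b_i\chi_i$, and let $v$ be the orthogonal projection of $\chi$ onto $\cH$. Then $v=\chi$ on $\partial\Omega$ and $\|v\|_a\le Ct^{d/2-1}|b|$.

The function $\zeta=r_\Omega\chi$ belongs to $H^2(\Omega)\cap H_0^1(\Omega)$, and $\|\cL\zeta\|_{L^2(\Omega)}\le Ct^{d/2-1}|b|$. Since $a(\zeta,v)=0$, Green's identity gives
\[
\int_\Omega v\,\cL\zeta=\int_{\partial\Omega}\mu\chi^2\ge ct^{d-1}|b|^2 .
\]
Hence $\|v\|_{L^2(\Omega)}\ge ct^{d/2}|b|\ge ct\|v\|_a$ on a subspace of dimension $N+1$. The $(N+1)$st eigenvalue of $T_H=JJ^*$ is thus at least $ct^2$. This is the first bound.

Suppose that $v$ lies in this subspace, $\|v\|_a=1$, and $\|v\|_{L^2(\omega)}\le e^{-k'}$ with $k'\ge1$. The argument for (i) gives $ct\le\|v\|_{L^2(\Omega)}\le C/k'$, so $k'\le C/t$. Therefore the $(N+1)$st eigenvalue of the kernel $H$ on $L^2(\omega)$ is at least $e^{-C/t}$. This is the second bound.
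\end{proof}

For smooth coefficients and boundaries, the first bound in (ii) is part of the classical spectral theory of singular Green operators~\cite{Gr}. The new point is that random sources in $\omega$ attain it.

\begin{remark}
Lipschitz continuity of $\gamma$ cannot be weakened to H\"older continuity. For $d=3$ there are H\"older matrices $\gamma$, of any exponent below $1$, with a nonzero solution that vanishes on a half-space~\cite{Mi,Ma}. Place $\omega$ in that half-space, and let $\Omega$ meet the set where the solution is nonzero. The solution lies in $\ker S$ for every design, so by Lemma~\ref{LEM:Power} the error does not tend to zero.
\end{remark}

\subsection{Domains with corners}

\begin{theorem}\label{THM:Corners}
Let $d=2$, $\cL=-\Delta$ and $\lambda=0$. Let $\Omega$ be a simply connected Lipschitz domain, and let $\Psi:\bbD\to\Omega$ be a conformal map from the unit disk. For each $N$ take a good design of point sources, and put $e_N=\|\wh T-T\|_{L^2\to L^2}$.
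\begin{enumerate}
\item[(i)] If $\Psi'$ is bounded, then $e_N\asymp N^{-2}$. Otherwise $N^2e_N\to\infty$.
\item[(ii)] If $\Omega$ is a polygon with smallest interior angle $\alpha\pi$, then $e_N\asymp N^{-2\alpha}$.
\end{enumerate}
The lower bounds hold for every placement of $N$ point sources in $\overline\omega$.
\end{theorem}
\begin{proof}
Let $y_\ell$ be the source points, and let $\mathcal B$ be the Blaschke product with zeros $\Psi^{-1}(y_\ell)$. These zeros lie in a fixed compact subset of $\bbD$, so $|\mathcal B'|\le CN$ on $\overline\bbD$. For $|z_0|=1$ put
\[
\Theta(z)=\frac{\mathcal B(z)}{\mathcal B(z_0)\,\bigl(1+N(1-\bar z_0z)\bigr)^2} .
\]
Then $\Theta(z_0)=1$, $|\Theta|\le1$, and $|\Theta'(z)|\le CN(1+N|z-z_0|)^{-2}$. The harmonic function $v=\operatorname{Re}\Theta\circ\Psi^{-1}$ vanishes at every $y_\ell$. By conformal invariance of the Dirichlet integral, $\|v\|_{H^1(\Omega)}\le C$. It thus extends to an element of $\cH$ of norm at most $C$. Since $\operatorname{Re}\Theta\ge1/2$ on $\bbD\cap B(z_0,2c_1/N)$ for a small $c_1$, Lemma~\ref{LEM:Power} and the subharmonicity of $|\Psi'|^2$ give
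\[
e_N\ge c\int_{\bbD\cap B(z_0,2c_1/N)}|\Psi'|^2\ge cN^{-2}\bigl|\Psi'\bigl((1-c_1/N)z_0\bigr)\bigr|^2 .
\]
Maximizing over $z_0$ proves the lower bounds in (i). For a polygon with angles $\alpha_j\pi$, the Schwarz--Christoffel formula gives $|\Psi'(z)|\asymp\prod_j|z-z_j|^{\alpha_j-1}$. This proves the lower bound in (ii).

For the upper bounds, let $v\in\cE_0$ and $V=v\circ\Psi$. The function $V$ is harmonic, with Dirichlet integral at most $1$. By~\eqref{EQ:Sampling}, its $L^2$ norm on a fixed disk is at most $Ce^{-cN}$. So $\|V\|_{H^1(\bbD)}\le C$, and Theorem~\ref{THM:Chain} and Proposition~\ref{PROP:Layer}, applied on $\bbD$, give $\|V\|_{L^2(\bbD)}\le C/N$. Since $\|v\|^2_{L^2(\Omega)}=\int_\bbD V^2|\Psi'|^2$, this completes (i). For a polygon we have $0<\alpha<1$. The fractional Hardy inequality in the plane and interpolation then give
\[
\int_\bbD V^2|\Psi'|^2\le C\sum_j\int_\bbD\frac{V^2}{|z-z_j|^{2(1-\alpha)}}\le C\|V\|_{H^{1-\alpha}}^2\le C\|V\|_{L^2}^{2\alpha}\|V\|_{H^1}^{2-2\alpha}\le CN^{-2\alpha}.\qedhere
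\]
\end{proof}

\begin{remark}\label{REM:Polygon}
The loss comes from the location of the sources. On a convex polygon, $Tf\in H^2$ and $\int_\Omega fv=-\int_{\partial\Omega}v\,\partial_\nu Tf$ for $v\in\cH$. Both factors lie in $H^{1/2}$ on each edge. If $v$ has mean zero on each of $n$ equal pieces of each edge, it follows that $\|v\|_{L^2(\Omega)}\le Cn^{-1}\|v\|_a$. The best correction of rank $N$ therefore has error $O(N^{-2})$. On a square, $N$ local point sources give only $N^{-1}$.
\end{remark}

\section{The minimax rate on an unknown domain}
\label{SEC:Unknown}

\subsection{The setup}

We now let $\Omega$ vary, and write $T_\Omega$, $G_\Omega$ and $H_\Omega$. Operator norms are taken on $L^\infty(B_R)$. Thus $\|T_{\Omega_1}-T_{\Omega_2}\|=\sup_x\int|G_{\Omega_1}-G_{\Omega_2}|(x,y)\,dy$.

Assume that $\gamma$ and $\sigma$ are smooth, and fix a noninteger $s>2$ and constants $r_1,M_1>0$. The class $\cO^s$ consists of the domains $B_{5r_0}\subset\Omega\subset B_R$ with the following property. For each $z\in\partial\Omega$, in suitable orthonormal coordinates centered at $z$, the set $\Omega$ coincides in $B(z,r_1)$ with $\{x_d>g(x')\}$, where $g(0)=0$, $\nabla g(0)=0$ and $\|g\|_{C^s(|x'|<r_1)}\le M_1$. When the coefficients are analytic, as in~\cite{CDRZ}, we also consider the class $\cO^{\rm an}$, defined by $|\partial^\beta g|\le M_1^{|\beta|+1}\beta!$ for all $\beta$. We write $\cO$ for either class. We take $r_1$ small and $M_1$ large enough that $\cO$ contains all small perturbations, of the respective regularity, of the ball $B_{3R/4}$. The topology of $\Omega$ is not assumed known.

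All domains in $\cO$ are $\rho$-regular for one $\rho\le r_0$. Put $h_\Omega=H_\Omega(0,\cdot)$. This is the $\cL$-harmonic function with boundary values $\Phi(0,\cdot)$. Barriers, Harnack's inequality and the Schauder estimates~\cite{GiTr} give, uniformly over the class,
\begin{equation}\label{EQ:Hopf}
T_\Omega1\asymp r_\Omega,\qquad G_\Omega(0,\cdot)\asymp r_\Omega\ \text{ outside }B_{4r_0},\qquad\|h_\Omega\|_{C^s(\overline\Omega)}\le C .
\end{equation}
On $\cO^{\rm an}$, analytic regularity up to the boundary~\cite{MoNi} gives $|\partial^\beta h_\Omega|\le C^{|\beta|+1}\beta!$ on $\overline\Omega$.

We compare domains by the Hausdorff distance of their complements,
\[
d_H(\Omega_1,\Omega_2)=\max\Bigl\{\sup_{x\notin\Omega_2}r_{\Omega_1}(x),\ \sup_{x\notin\Omega_1}r_{\Omega_2}(x)\Bigr\}.
\]

\begin{lemma}\label{LEM:Metric}
On $\cO$ we have $\|T_{\Omega_1}-T_{\Omega_2}\|\asymp d_H(\Omega_1,\Omega_2)$ and $\sup_{B_{4r_0}}|h_{\Omega_1}-h_{\Omega_2}|\le Cd_H(\Omega_1,\Omega_2)$.
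\end{lemma}
\begin{proof}
Outside $\Omega_1\cap\Omega_2$, both $r_{\Omega_1}$ and $r_{\Omega_2}$ are at most $d_H$. For $|f|\le1$ we have $|T_{\Omega_j}f|\le T_{\Omega_j}1$, so $|T_{\Omega_1}f-T_{\Omega_2}f|\le Cd_H$ there by~\eqref{EQ:Hopf}. In $\Omega_1\cap\Omega_2$ this difference is $\cL$-harmonic, and the maximum principle gives the same bound. The same argument applies to $h_{\Omega_1}-h_{\Omega_2}=G_{\Omega_2}(0,\cdot)-G_{\Omega_1}(0,\cdot)$. For the lower bound, take $f=1$ and use~\eqref{EQ:Hopf} at points outside one of the two domains.
\end{proof}

\subsection{The sharp stability estimate}

We begin with a lower bound for arbitrary measurements. It uses the Borsuk--Ulam theorem in the way introduced for nonlinear widths in~\cite{DHM}.

\begin{lemma}\label{LEM:Borsuk}
Let $\cM:\cO\to\bbR^m$ be continuous for $d_H$. Then there are $\Omega_1,\Omega_2\in\cO$ with $\cM(\Omega_1)=\cM(\Omega_2)$ and
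\[
d_H(\Omega_1,\Omega_2)\ge cm^{-s/(d-1)}\ \text{ if }\cO=\cO^s,\qquad d_H(\Omega_1,\Omega_2)\ge ce^{-Cm^{1/(d-1)}}\ \text{ if }\cO=\cO^{\rm an}.
\]
\end{lemma}
\begin{proof}
Choose $n\le Cm^{1/(d-1)}$ so that the polynomials of degree at most $n$, restricted to the unit sphere, form a space of dimension greater than $m$. For such a polynomial $q$, Bernstein's inequality gives $\|q\|_{C^s}\le Cn^s\|q\|_\infty$. Its harmonic extension is a polynomial bounded by $\|q\|_\infty$ on the unit ball, hence by $e^{Cn}\|q\|_\infty$ on the complex ball of radius $2$.

Put $\varepsilon=cn^{-s}$ or $\varepsilon=ce^{-Cn}$, according to the class. If $\|q\|_\infty=\varepsilon$, the star-shaped domain $\Omega[q]$ with radial function $3R/4+q$ lies in $\cO$. The map $q\mapsto\cM(\Omega[q])-\cM(\Omega[-q])$ is odd and continuous on the sphere $\{\|q\|_\infty=\varepsilon\}$, so it has a zero. Along a direction in which $|q|=\varepsilon$, the two radial functions differ by $2\varepsilon$. Their Lipschitz constants are bounded, so $d_H\ge c\varepsilon$.
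\end{proof}

\begin{theorem}\label{THM:Stability}
Let $k\ge1$. If $\Omega_1,\Omega_2\in\cO$ and $\|h_{\Omega_1}-h_{\Omega_2}\|_{L^2(\omega)}\le e^{-k}$, then
\[
d_H(\Omega_1,\Omega_2)\le Ck^{-s}\ \text{ if }\cO=\cO^s,\qquad d_H(\Omega_1,\Omega_2)\le Ce^{-ck}\ \text{ if }\cO=\cO^{\rm an}.
\]
Conversely, there is a pair in $\cO$ with $\sup_{\overline\omega}|h_{\Omega_1}-h_{\Omega_2}|\le e^{-k}$ and $d_H\ge ck^{-s}$, respectively $d_H\ge ce^{-Ck}$.
\end{theorem}
\begin{proof}
The set $\Omega_1\cap\Omega_2$ may have corners and cusps. We avoid them by moving a ball through $\Omega_1$ until it first touches $\partial\Omega_2$.

Let $0<\varepsilon<\min\{d_H(\Omega_1,\Omega_2),\rho/4\}$. After exchanging the domains if necessary, there is $x\notin\Omega_2$ with $r_{\Omega_1}(x)>\varepsilon$. Put $\cC=\{r_{\Omega_1}\ge\rho/2\}$ and $\rho'=\rho/2-\varepsilon\ge\rho/4$. Some point of $\cC$ lies at distance less than $\rho'$ from $x$. Join $0$ to that point by a path $z(\tau)$ in $\cC$. Along the path, $r_{\Omega_2}$ starts above $\rho'$ and ends below it. Let $\tau_*$ be the first time at which it equals $\rho'$.

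The balls $B(z(\tau),\rho')$, $\tau\le\tau_*$, lie in $\Omega_1\cap\Omega_2$. The last of them, $B_*$, has a point $p\in\partial\Omega_2$ on its boundary, and $r_{\Omega_1}(p)\ge\rho/2-\rho'=\varepsilon$. Put $v=h_{\Omega_2}-h_{\Omega_1}$. By~\eqref{EQ:Hopf},
\begin{equation}\label{EQ:Touch}
v(p)=G_{\Omega_1}(0,p)\ge c\varepsilon .
\end{equation}
The function $v$ is bounded and $\cL$-harmonic on the union of the balls, and the first ball lies in $\omega$. Theorem~\ref{THM:Chain} gives $|v|\le Ce^{-ck}$ on $\frac12B_*$.

For $\cO^s$ we have $\|v\|_{C^s(\overline B_*)}\le C$, and Proposition~\ref{PROP:Sup} gives $|v(p)|\le Ck^{-s}$. For $\cO^{\rm an}$, Taylor series extend $v$ to a bounded analytic function on the concentric ball of radius $\rho'+c$. The extension is $\cL$-harmonic by analyticity, so Theorem~\ref{THM:Chain} gives $|v(p)|\le Ce^{-ck}$. With~\eqref{EQ:Touch}, this proves the stated bound for $\min\{d_H,\rho/4\}$. Since $d_H\le R$, it holds for $d_H$.

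For the converse, apply Lemma~\ref{LEM:Borsuk} to $\cM(\Omega)=\Pi_nh_\Omega\in V_n$. This map is continuous by Lemma~\ref{LEM:Metric}, and $\dim V_n\le Cn^{d-1}$. By Lemma~\ref{LEM:Width}, the resulting pair has $\sup_{\overline\omega}|h_{\Omega_1}-h_{\Omega_2}|\le Ce^{-cn}$. This is at most $e^{-k}$ for $n=\lceil Ck\rceil$.
\end{proof}

\subsection{The minimax theorem}

Each experiment records $u_\ell(0)$ with noise. After subtraction from the known singular part, the data are
\[
b=Sh_\Omega+\eta\,\xi\in\bbR^N,
\]
where $\xi$ is a standard Gaussian vector. Define the minimax risk
\[
\cR(N,\eta)=\inf_{f_1,\dots,f_N}\ \inf_{\wh T}\ \sup_{\Omega\in\cO}\ \bbE\|\wh T(b)-T_\Omega\| .
\]
The first infimum runs over all fixed sources satisfying (A-i), the second over all estimators, and the expectation is over $\xi$.

The \emph{least squares estimator} is $T_{\wh\Omega}$, where $\wh\Omega\in\cO$ minimizes $|b-Sh_{\wh\Omega}|^2$ to within $e^{-N}$. To make it measurable, take the first such domain in a fixed countable dense subset of $\cO$. It does not use the value of $\eta$.

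\begin{theorem}\label{THM:Minimax}
Let $N\ge3$, $0\le\eta\le1$, and $k=\min\{N^{1/(d-1)},\log(N/\eta)\}$. Then
\[
ck^{-s}\le\cR(N,\eta)\le Ck^{-s}\ \text{ for }\cO^s,\qquad ce^{-Ck}\le\cR(N,\eta)\le Ce^{-ck}\ \text{ for }\cO^{\rm an}.
\]
The least squares estimator attains the upper bounds for every good design, and hence for random sources with probability at least $1-Ce^{-cN}$. The lower bounds with $k=N^{1/(d-1)}$ hold for every estimator based on the exact value of any continuous map $\cM:\cO\to\bbR^N$.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} The last assertion follows from Lemmas~\ref{LEM:Metric} and~\ref{LEM:Borsuk}. Taking $\cM(\Omega)=Sh_\Omega$ gives two domains whose data have the same law, and hence the same lower bound for $\cR$.

If $\eta>0$, take the pair from the converse part of Theorem~\ref{THM:Stability}, with $\log(N/\eta)$ in place of $k$. For any sources satisfying (A-i), the two mean vectors $Sh_{\Omega_j}$ are within distance $\eta$. The laws of the data are then within total variation distance $1/2$. By the triangle inequality, the two risks of any estimator sum to at least $\frac12\|T_{\Omega_1}-T_{\Omega_2}\|$. The larger of the two lower bounds is the one claimed.

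\emph{Upper bounds.} All the operators $T_\Omega$ are uniformly bounded, so we may assume that $N$ is large. Fix a good design. Put $v=h_{\wh\Omega}-h_\Omega$, which satisfies $\|v\|_{\mathcal A}\le C$. The definition of $\wh\Omega$ gives
\begin{equation}\label{EQ:Basic}
|Sv|^2\le2\eta\,\xi\cdot Sv+e^{-N} .
\end{equation}
We claim that $N^{-1/2}|Sv|\le Ce^{-ck}$ with probability at least $1-Ce^{-ck}$.

Suppose first that $\eta\le1/N$. Then $\eta\le(\eta/N)^{1/2}\le e^{-k/2}$. With probability at least $1-e^{-cN}$ we have $|\xi|\le2\sqrt N$. In that event~\eqref{EQ:Basic} gives $N^{-1/2}|Sv|\le4\eta+e^{-N/2}$, and the claim follows because $k\le N$.

Suppose next that $\eta>1/N$. Then $k\le2\log N$. Take $n=\lceil C\log N\rceil$. By Lemma~\ref{LEM:Width}, $Sv$ is within distance $1/N$ of the fixed subspace $S(V_n)$. If $\xi'$ is the projection of $\xi$ onto that subspace, then~\eqref{EQ:Basic} gives
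\[
|Sv|^2\le2|\xi'|\,|Sv|+2|\xi|/N+e^{-N} .
\]
Hence $\bbE|Sv|^2\le C(\dim V_n+1)\le C(\log N)^{d-1}$. By Markov's inequality, $N^{-1/2}|Sv|\le N^{-1/4}$ with probability at least $1-CN^{-1/3}$. This proves the claim.

On the event of the claim,~\eqref{EQ:Sampling} gives $\|v\|_{L^2(\omega)}\le Ce^{-ck}$. Theorem~\ref{THM:Stability} and Lemma~\ref{LEM:Metric} then bound $\|T_{\wh\Omega}-T_\Omega\|$ by $Ck^{-s}$, respectively $Ce^{-ck}$. The complementary event contributes at most $Ce^{-ck}$ to the expectation.
\end{proof}

Table~\ref{TAB:Rates} collects the rates for exact data.

\begin{table}[!htb]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
\textbf{Domain} & \textbf{Norm} & \textbf{$N$ random sources in $\omega$} & \textbf{Benchmark}\\
\hline
Unknown, $C^s$ & $L^\infty\to L^\infty$ & $N^{-s/(d-1)}$ & same\\
Unknown, analytic & $L^\infty\to L^\infty$ & $\exp(-cN^{1/(d-1)})$ & same, up to $c$\\
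Known, $C^{1,1}$ & $L^2\to L^2$ & $N^{-2/(d-1)}$ & same\\
Known convex polygon & $L^2\to L^2$ & $N^{-2\alpha}$ & $O(N^{-2})$\\
\hline
\end{tabular}
\caption{In the first two rows one number is recorded per source, and the benchmark is the best choice of $N$ continuous measurements. In the last two rows the estimator is~\eqref{EQ:Estimator}, and the benchmark is the best correction of rank $N$. The last row concerns the Laplacian and point sources.}
\label{TAB:Rates}
\end{table}

\section{Conclusion}
\label{SEC:Concl}

Subtracting the singular part of a Green's function leaves a kernel that obeys unique continuation, and this allows a learned operator to be accurate far from its training sources. We have determined how accurate. On smooth domains and with exact data, random sources in any fixed ball are optimal up to constants. The cost of locality lies in the precision: resolving the boundary at scale $1/k$ requires about $k^{d-1}$ experiments, and $\log(N/\eta)$ of order at least $k$.

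Several questions remain. First, the coefficients are known throughout, and we have not tracked the dependence of the constants on the radius of $\omega$. Second, the estimator of Section~\ref{SEC:Unknown} solves a nonconvex problem, and we make no claim about its computational cost. Third, the noise term in~\eqref{EQ:Main} is proved sharp for one sensor, and we do not know whether many sensors in $\omega$ improve its exponent when $d\ge3$. Finally, the exact loss at corners is established only in the plane. Edges and vertices in higher dimensions are open.

\end{document}
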